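# Dynamic Net Metering Without Concavity: Uniform Tariffs With Size-Independent Welfare Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the welfare theorem for Dynamic Net Energy Metering (D-NEM), due to Alahmed and Tong, to energy communities with indivisible loads and nonconcave utilities. We consider one netting interval, price-taking members, and an operator who knows their preferences and may resolve their ties. Let $\Delta$ be the gap between the retail and export rates, and let $D$ bound the magnitude of each member's net consumption. We show that a uniform monotone tariff with a small equal credit achieves exact individual rationality and exact profit neutrality while losing at most $1000\Delta D$ in total welfare, whatever the community size. No sub-community gains more than this amount by leaving. For concave utilities, the tariff reduces to D-NEM and the loss and credit vanish. The order $\Delta D$ is optimal. In the worst case, convex tariffs lose an additional factor logarithmic in the community size, and tariffs without a credit lose an additional linear factor.

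## I. Introduction

This paper studies how an energy community should bill members whose consumption cannot be adjusted smoothly. The community sits behind one meter and faces the net energy metering (NEM) tariff of a distribution system operator (DSO). Its operator needs an internal tariff that treats members alike, leaves nobody worse off than under the DSO, balances the books, and induces efficient consumption.

Alahmed and Tong [1, Theorem 1] showed that a single price, D-NEM, meets all these requirements when utilities are concave and consumption is divisible. Both assumptions fail for on/off appliances, chargers with a minimum current, and devices with start-up costs. With such loads, aggregate demand can jump over the available generation. The residual is then settled at the DSO's rates and creates a deficit.

The deficit is small, but collecting it can be expensive. A fixed charge violates individual rationality for members who gain little from the community. A markup on trades can drive members out of the internal market one after another. We show that a nonlinear uniform tariff avoids both problems at a welfare cost that does not grow with the community.

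### A. Related Work

Three lines of work are relevant. The first is axiomatic community pricing, from the cost-causation rule of [2] to D-NEM [1]. D-NEM was extended to operating envelopes [3] and network constraints [4]. We borrow from [3] the convention of imposing uniformity and monotonicity on the volumetric part of a two-part bill. Jeon, Tong, and Zhao [5] treat divisible deferrable loads over several intervals. They obtain individual rationality, revenue adequacy, and, under traffic conditions, asymptotic optimality. These results do not cover general nonconcave preferences.

The second is pricing in nonconvex markets. Our base price and initial rounding are the standard convexification of Starr [6], known in electricity markets as convex hull pricing [7]. The remaining incentive or budget gap is usually closed with participant-specific payments [7], [8]. Azizan et al. [9] allow uniform nonlinear prices when procuring a given demand. In local energy markets, Singhal and Mitridati [10] recover the deficit through a post-clearing fee, which makes individual rationality approximate.

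The closest work in this line is that of Milgrom and Watt [11], who avoid deficits through a markup between sellers' and buyers' prices. Our Theorem 2 adapts their idea to NEM. Theorem 3 shows that such tariffs cannot have a loss bounded uniformly over all communities. Its example uses the harmonic valuations familiar from cost sharing [12].

The third line supplies tools. We price energy blocks using assignment games [13]–[15]. Packaging goods to restore equilibrium also appears in [16]. Our main new ingredient is Lemma 4, which selects blocks whose competitive fees pay for their own energy imbalance. We know of no earlier size-independent guarantee under the requirements imposed here.

### B. Summary of Results and Contributions

In the setting of Sections II and III, we establish the following.

1. A uniform tariff with an equal credit, *Block D-NEM*, has welfare loss $O(\Delta D)$ and is group rational up to $O(\Delta D)$. Concavity, differentiability, additivity, and divisibility are not needed. The welfare and group rationality theorems of [1] are the zero-loss special case.
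2. A tariff with just a buy rate, a sell rate, and an equal credit loses at most $\Delta\delta\,(1+\ln(1+ND/\delta))$. Here $N$ is the number of members and $\delta$ measures the largest indivisibility.
3. In the worst case, admissible tariffs lose $\Omega(\Delta D)$, convex ones lose $\Omega(\Delta D\log N)$, and those without a credit lose $\Omega(\Delta DN)$.

### C. Notations and Nomenclature

We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. For numbers $(y_j)$ and an index set $A$, we write $y(A)=\sum_{j\in A}y_j$. The set $A-j$ is $A\setminus\{j\}$.

## II. Energy Community Model

The community is $\mathcal N=\{1,\dots,N\}$. We fix one netting interval and an arbitrary realization of renewable generation.

### A. Member Resources

Member $i$ has generation $g_i$, a nonempty compact set $\mathcal D_i$ of device schedules, and an upper semicontinuous utility $U_i$. Its utility of net consumption $z$ is
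$$V_i(z)=\max\{U_i(\mathbf d):\mathbf d\in\mathcal D_i,\ \mathbf 1^\top\mathbf d-g_i=z\}.$$
This function is upper semicontinuous on a compact set $\mathcal Z_i$. We assume $\mathcal Z_i\subseteq[-D,D]$, where $D>0$ may be taken as the largest service-connection limit.

A member is *concave* if $\mathcal Z_i$ is an interval and $V_i$ is concave. All members in [1] are concave.

### B. Standalone Prosumer Under DSO Pricing

The DSO charges
$$P^{\rm NEM}(z)=\pi^+z^+-\pi^-z^-,\qquad 0\le\pi^-<\pi^+,$$
and we set $\Delta=\pi^+-\pi^-$. Outside the community, member $i$ obtains
$$S_i^{\rm NEM}=\max_{z\in\mathcal Z_i}\{V_i(z)-P^{\rm NEM}(z)\}.$$

### C. Axiomatic Community Pricing

The operator announces a volumetric tariff $P:\mathbb R\to\mathbb R$ and a total credit $\kappa\ge0$. A member with net consumption $x_i$ pays $P(x_i)-\kappa/N$ and has surplus $S_i=V_i(x_i)-P(x_i)+\kappa/N$.

**Axiom 1 (Uniform payment).** All members face the same $P$ and the same credit.

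**Axiom 2 (Monotonicity and cost causation).** $P$ is nondecreasing and $P(0)=0$.

**Axiom 3 (Individual rationality).** $S_i\ge S_i^{\rm NEM}$ for all $i$.

**Axiom 4 (Profit neutrality).** $\sum_iP(x_i)-\kappa=P^{\rm NEM}(\sum_ix_i)$.

With $\kappa=0$, these are the axioms of [1]. Theorem 3 shows why the credit must be allowed once concavity is dropped.

## III. Decentralized Welfare Maximization

### A. Members' Consumption Policy

Members take the tariff as given and choose
$$x_i\in\arg\max_{z\in\mathcal Z_i}\{V_i(z)-P(z)\}.\tag{1}$$
An indifferent member follows the operator's recommendation, as is customary in Stackelberg games.

### B. Operator's Pricing Policy

An outcome $(P,\kappa,x)$ is *admissible* if it satisfies (1) and Axioms 1–4. The operator knows $V_1,\dots,V_N$ and seeks an admissible outcome with high welfare $W=\sum_iS_i$.

The benchmark for a group $\mathcal H\subseteq\mathcal N$ is centralized operation without any pricing constraints:
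$$W^*_{\mathcal H}=\max_{z_i\in\mathcal Z_i}\Big\{\sum_{i\in\mathcal H}V_i(z_i)-P^{\rm NEM}\Big(\sum_{i\in\mathcal H}z_i\Big)\Big\}.$$
The *welfare loss* of an outcome is $W^*_{\mathcal N}-W$.

## IV. Block Dynamic NEM and Properties

### A. Community Pricing

Let $\phi_i(\pi)=\max_z\{V_i(z)-\pi z\}$, and choose a base price
$$\pi^*\in\arg\min_{\pi\in[\pi^-,\pi^+]}\sum_i\phi_i(\pi).$$
In the model of [1], the optimality conditions of this problem give the three-zone D-NEM price. We say that $\pi^*$ *clears* the community if there are maximizers $y_i$ of $V_i(z)-\pi^*z$ with $P^{\rm NEM}(\sum_iy_i)=\pi^*\sum_iy_i$.

**Block D-NEM.** *If $\pi^*$ clears the community, announce $P(z)=\pi^*z$. Otherwise, choose a finite set $T$ of blocks with signed sizes $y_j$ and fees $f_j\ge0$, and announce*
$$P(z)=\min\Big\{P^{\rm NEM}(z),\ \min_{j\in T}\big[\pi^*y_j+f_j+P^{\rm NEM}(z-y_j)\big]\Big\}.\tag{2}$$
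*Return any excess revenue as the credit.*

*1) Structural properties.* Every member may trade one block at the base price plus its fee, with the rest settled at the DSO's rates. The bill automatically uses the cheapest option, so it depends only on the meter reading. The tariff has slopes in $[\pi^-,\pi^+]$ and satisfies
$$\pi^*z\le P(z)\le P^{\rm NEM}(z).\tag{3}$$
Axioms 1–3 therefore hold for every choice of blocks and fees.

*2) Intuition.* Start with one block per member, equal to its demand at $\pi^*$. Withdrawing blocks makes members compete for those that remain, which raises the fees. Simply withdrawing until the fees cover a worst-case imbalance gives only a logarithmic bound on the loss.

We instead work on the imbalance and the revenue together. If the available revenue is $\rho\Delta D$, then at a cost of order $\rho\ln(4/\rho)\,\Delta D$ we can either cover the imbalance or double the revenue. These costs sum to $O(\Delta D)$.

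### B. Welfare and Stability

**Theorem 1 (Welfare and group rationality without concavity).** *Every community of Sections II–III has an admissible Block D-NEM outcome such that:*

1. *The welfare loss is at most $1000\,\Delta D$.*
2. *$\sum_{i\in\mathcal H}S_i\ge W^*_{\mathcal H}-1000\,\Delta D$ for every $\mathcal H\subseteq\mathcal N$.*
3. *Each member's credit is at most $1000\,\Delta D/N$.*

*If $\pi^*$ clears the community, all three statements hold with $1000$ replaced by $0$. This is the case when all members are concave, and also whenever $\pi^*\in\{\pi^-,\pi^+\}$.*

*Proof:* See Appendix B. ∎

The proof gives statements 1 and 2 before the credit is paid. An operator who needs only revenue adequacy, as in [5], can therefore omit the credit and keep both guarantees.

## V. Two-Rate Pricing and Fundamental Limits

### A. Two-Rate Dynamic NEM

Let $\widehat V_i$ be the concave envelope of $V_i$. A community has *indivisibility at most $\delta$* if, for every $i$, each open interval of length greater than $\delta$ in the convex hull of $\mathcal Z_i$ contains a point of $\mathcal Z_i$ where $V_i=\widehat V_i$. For example, this holds for additive utilities in which each device is either concave or an on/off load of size at most $\delta$.

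**Theorem 2 (Two-rate pricing).** *If the indivisibility is at most $\delta>0$, there is an admissible outcome with $P(z)=bz^+-sz^-$ and $\pi^-\le s\le b\le\pi^+$ whose welfare loss is at most*
$$\Delta\delta\big(1+\ln(1+ND/\delta)\big).$$

*Proof:* See Appendix B. ∎

We have not optimized the constant in Theorem 1, and at realistic community sizes Theorem 2 gives the smaller bound. The role of Theorem 1 is to determine the worst-case order.

### B. Lower Bounds

**Theorem 3 (Limits of community pricing).** *Fix $\pi^-<\pi^+$ and $D$.*

1. *For every $N\ge3$, there is a community in which every admissible outcome loses at least $\Delta D/5$.*
2. *For every $n\ge1$, there is a community of $2n+1$ members in which no linear tariff is admissible, and every admissible outcome with convex $P$ loses at least $(\Delta D/8)\ln(n+1)$.*
3. *For every odd $n$, there is a community of $2n$ members in which every admissible outcome with $\kappa=0$ loses at least $\Delta D\,(n/72-1/4)$.*

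*Proof:* See Appendix B. ∎

A size-independent guarantee thus requires both of our departures from D-NEM, the nonconvex tariff and the credit.

## VI. Conclusion

This paper removed concavity from the welfare theorem for D-NEM. For uniform, individually rational, profit-neutral pricing with an equal credit, the best worst-case loss is $\Theta(\Delta D)$. Under convex tariffs it is $\Theta(\Delta D\log N)$.

Block D-NEM uses individual preferences, whereas D-NEM needs only aggregates. We make no claim about polynomial running time or strategic reporting. Two questions remain open: whether $D$ can be replaced by $\delta$ in Theorem 1, and whether the theorem extends to intervals coupled by storage.

## Appendix A: Block D-NEM Numerical Example

Let $\pi^+=50$ and $\pi^-=10$ cents/kWh. One member needs exactly 1 kWh. Two buyers have 2 kWh on/off loads worth 70 and 65 cents. Three sellers each generate 2 kWh and have a 2 kWh on/off load worth 60 cents. The base price is 30 cents/kWh. It does not clear the community, because the aggregate net consumption $Z$ is always odd.

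Suppose a convex tariff serves $k\ge1$ buyers. Then $P(2)\le60+10/k$ and $P(1)\le P(2)/2$, and each exporting seller receives at least 60 cents. Revenue is at most $30Z+15$, while the DSO's bill is $30Z+20|Z|\ge30Z+20$. Hence no admissible convex tariff serves a buyer.

Now offer blocks of $\pm2$ kWh with zero fees. Formula (2) gives $P(1)=50$, $P(2)=60$, and $P(-2)=-60$. Both buyers and two sellers trade, and the revenue equals the bill of 50 cents. The community gains 15 cents over standalone operation, which is the maximum possible.

## Appendix B: Proofs

Subtract $\pi^-z$ from all utilities and tariffs, and measure energy in units of $D$ and money in units of $\Delta D$. We may then assume
$$D=1,\qquad \pi^-=0,\qquad \pi^+=1,\qquad P^{\rm NEM}(z)=z^+.$$
This preserves best responses, convexity of tariffs, and Axioms 1, 3, and 4. A nondecreasing normalized tariff remains nondecreasing in the original units. The lower bounds do not use monotonicity.

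**Lemma 1 (Base price).** *For every $\mathcal H$, $W^*_{\mathcal H}\le\sum_{i\in\mathcal H}\phi_i(\pi^*)$. The price $\pi^*$ clears the community if $\pi^*\in\{0,1\}$ or if all members are concave. If $0<\pi^*<1$, there are maximizers $y_i$ of $V_i(z)-\pi^*z$ with $|\sum_iy_i|\le1$.*

### Proof of Lemma 1

The first claim follows from $z^+\ge\pi^*z$.

Let $Z_{\min}$ and $Z_{\max}$ be the sums of the members' smallest and largest maximizers. The right and left derivatives of $\sum_i\phi_i$ at $\pi^*$ are $-Z_{\min}$ and $-Z_{\max}$. Hence $Z_{\min}\le0$ if $\pi^*<1$, and $Z_{\max}\ge0$ if $\pi^*>0$. This gives clearing at either endpoint.

At an interior price, both inequalities hold. For concave members the sets of maximizers are intervals, so the sum zero is attainable. In general, move members one at a time from their smallest to their largest maximizer. Each move changes the sum by at most 2, so some sum lies in $[-1,1]$. ∎

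### Setting of Lemmas 2–4

Let $E$ be a finite set of blocks with sizes $y_j\in[-1,1]\setminus\{0\}$. Let $F$ be a nondecreasing submodular function on the subsets of $E$. For $j\in X\subseteq E$, define
$$p_j(X)=F(X)-F(X-j)\ge0,\qquad R(X)=\sum_{j\in X}p_j(X).$$
We call $p_j(X)$ the *price* of $j$ and $R(X)$ the *revenue* of $X$. By submodularity, deleting blocks never lowers the price of a remaining block. The *cost* of a deletion is the resulting decrease in $F$.

A set $X$ is *balanced* if $|y(X)|\le2$. It is *funded* if it is balanced and $R(X)\ge|y(X)|$. Deleting a block $j$ with $y_j\,y(X)\ge0$ preserves balance.

**Lemma 2 (Thinning).** *Let $T$ be balanced and $r>0$.*

*(a) There are balanced $A,B\subseteq T$, each obtained from $T$ at cost at most $13r$, such that either they are disjoint or one has revenue at least $r$.*

*(b) For any weights $\eta_j\ge0$ and any $\theta\in(0,1]$, there is a balanced $X\subseteq T$, obtained at cost at most $r(10\ln(2/\theta)+6)$, such that $R(X)\ge r$ or $\eta(X)\le\theta\,\eta(T)$.*

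### Proof of Lemma 2

Give the blocks independent exponential clocks $\xi_j$ of rate one, and fix a horizon $h>0$. Starting from $X=T$ at time zero, repeatedly apply the first applicable rule.

1. If $R(X)\ge r$, stop.
2. If $|y(X)|>1$, instantly delete a block minimizing $p_j(X)/|y_j|$ among those with the sign of $y(X)$. Break ties by index.
3. Otherwise, wait for the next clock in $X$ to ring and delete that block. If none rings by time $h$, stop.

The set is always balanced. At the end, either $R(X)\ge r$ or $X\subseteq\{j:\xi_j>h\}$.

While the process waits, each remaining block is deleted at rate one. Cost therefore accrues at expected rate $R(X)<r$, so rule 3 costs at most $rh$ in expectation.

To bound the cost of rule 2, let $v_+$ and $v_-$ be the total absolute sizes of the positive and negative blocks in $X$. Define
$$\Lambda=\big|\ln(1+v_+)-\ln(1+v_-)\big|.$$
Initially $\Lambda\le\ln3$. When block $j$ is deleted, write $v$ for the total of its sign just before the deletion.

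A deletion under rule 3 increases $\Lambda$ by at most
$$\ln\frac{1+v}{1+v-|y_j|}\le\frac{|y_j|}{v}.$$
These bounds sum to at most 2 over $j\in X$, so the expected total increase of $\Lambda$ is at most $2h$.

Under rule 2, we have $v>1$ and the sign of $y(X)$ does not change. Thus $\Lambda$ decreases by at least $|y_j|/(1+v)\ge|y_j|/(2v)$. The cost is at most $r|y_j|/v$, which is at most $2r$ times this decrease. Since $\Lambda\ge0$,
$$\mathbb E[F(T)-F(X)]\le rh+2r(\ln3+2h)\le r(5h+3).\tag{4}$$

For (a), take $h=\ln2$ and run the process twice, with the clocks $\xi_j$ and $\xi_j'=-\ln(1-e^{-\xi_j})$. Each family consists of independent rate-one exponentials, and $\xi_j$ and $\xi'_j$ cannot both exceed $h$. By (4), some realization has combined cost at most $2r(5\ln2+3)<13r$.

For (b), take $h=\ln(2/\theta)$. By Markov's inequality, the event $\eta(\{j\in T:\xi_j>h\})\le\theta\,\eta(T)$ has probability at least $1/2$. Some realization in this event costs at most twice the bound in (4). ∎

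**Lemma 3 (Funding or doubling).** *Let $T$ be balanced with $\rho=R(T)\in(0,2)$. At cost at most*
$$\rho\,\big(186+80\ln(2/\rho)\big),$$
*one can pass to a balanced subset that is funded or has revenue at least $2\rho$.*

### Proof of Lemma 3

Set
$$\varepsilon=\rho/2<1,\qquad r=2\rho=4\varepsilon,\qquad m=\lceil4/\varepsilon\rceil\le5/\varepsilon.$$
We apply Lemma 2 at most three times with this $r$. If an application returns a set with revenue at least $r$, we stop, and the total in Step 6 covers its cost. Assume from now on that this does not happen.

Call a block *small* if $|y_j|\le\varepsilon$ and *large* otherwise. A *packet* is either a single small block, or a nonempty set $G$ of at most $m$ large blocks with $|y(G)|\le\varepsilon$. A packet of large blocks necessarily contains both signs.

**Step 1: Set aside adjustable blocks.** Take the disjoint sets $A,B$ of Lemma 2(a), named so that $\sum_{j\in A}p_j(T)\le\rho/2$. Put $U=T\setminus A$. Then $B\subseteq U$ and $|y(U)|\le4$. Every $X$ with $U\subseteq X\subseteq T$ satisfies
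$$F(X)\ge F(B)\ge F(T)-13r,\qquad R(X)\ge\sum_{j\in U}p_j(T)\ge\varepsilon.\tag{5}$$

Select disjoint packets in $A$ greedily, each time taking an available packet with the largest $|y(G)|$, until none is available. Let $M$ be the sum of $|y(G)|$ over the selected packets.

**Step 2: The case $M\ge8$.** By symmetry, assume that the selected packets with positive sum have a union $Q$ with $y(Q)\ge4$. Then $y(T\setminus Q)<0$.

Starting from $U$, add blocks of $A\setminus Q$ one at a time until the sum is nonpositive, adding none if it already is. The sum now lies in $[-4,0]$. Next, add the positive packets one at a time until the sum is nonnegative. It then lies in $[0,\varepsilon]$, and the resulting set is funded by (5).

**Step 3: Weights for the case $M<8$.** For $j$ in a selected packet $G$, let $\eta_j=|y(G)|$. Let $\eta_j=0$ for the other blocks of $A$. Then $\eta(A)\le8m\le40/\varepsilon$, and $\eta_j=|y_j|$ for every small block in $A$. Moreover,
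$$\text{every packet }G\subseteq A\text{ contains a block }j\text{ with }\eta_j\ge|y(G)|.\tag{6}$$
Indeed, $G$ meets some selected packet, and the first such packet was chosen while $G$ was still available.

Apply Lemma 2(b) to $A$ with $\theta=\varepsilon^3/40$. This gives a balanced $X_1\subseteq A$ with $\eta(X_1)\le\varepsilon^2$, at an additional cost of at most $r(10\ln(80/\varepsilon^3)+6)$.

**Step 4: Make packets of large blocks pay for themselves.** Starting from $X=X_1$, call a large block $j$ *exposed* if it lies in a packet $G\subseteq X$ with
$$\sum_{k\in G}p_k(X)<|y(G)|\le\eta_j.\tag{7}$$
Prices never fall under deletion, so a block that is not exposed cannot become exposed.

Choose an exposed block $j$. While it remains present and exposed, do the following.

- If $y_j\,y(X)\ge0$, delete $j$.
- Otherwise, take a packet witnessing (7) for $j$, and delete one of its blocks whose sign is opposite to that of $y_j$.

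Each deletion preserves balance and costs less than $\eta_j$. A deletion of the second kind moves $y(X)$ by more than $\varepsilon$ in the direction of the sign of $y_j$. Thus $j$ causes at most $\lceil2/\varepsilon\rceil+1\le4/\varepsilon$ deletions.

Repeat until no block is exposed, and call the resulting balanced set $X_2$. Each block is chosen at most once, so this step costs at most $4/\varepsilon$ times the weight of the large blocks in $X_1$. By (6), every packet $G\subseteq X_2$ of large blocks satisfies
$$\sum_{k\in G}p_k(X_2)\ge|y(G)|.\tag{8}$$

**Step 5: Remove the remainder.** Take a maximal family of disjoint packets in $X_2$, and let $Y$ be the set of uncovered blocks. All blocks in $Y$ are large. By (6), the values $|y(G)|$ in this family sum to at most $\eta(X_2)<1$. Hence $|y(Y)|\le3$.

We claim that $|Y|<m$. By symmetry, suppose $y(Y)\ge0$. Order $Y$ by taking a negative block whenever the running sum is positive and a negative block remains, and a positive block otherwise. All partial sums lie in $[-1,3]$. If $|Y|\ge m$, two of the first $m+1$ partial sums, counting the empty sum, differ by at most $4/m\le\varepsilon$. The blocks between them form a packet, contradicting maximality.

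Apply Lemma 2(b) to $X_2$, with the indicator of $Y$ as the weights and $\theta=1/m$. The returned set contains no block of $Y$. Since $F$ is nondecreasing,
$$F(X_2)-F(X_2\setminus Y)\le r\big(10\ln(10/\varepsilon)+6\big).$$

From $X_2\setminus Y$, repeatedly delete a small block whose current price is below $|y_j|=\eta_j$, until none is left. These deletions and Step 4 together cost at most $(4/\varepsilon)\,\eta(X_1)\le r$.

The final set is a disjoint union of packets, and its sum has absolute value below 1. By (8) and the last deletions, each of these packets has total price at least $|y(G)|$. The set is therefore funded.

**Step 6: Total cost.** The costs sum to at most
$$r\Big(13+10\ln\frac{80}{\varepsilon^3}+6+10\ln\frac{10}{\varepsilon}+6+1\Big)\le r\Big(93+40\ln\frac1\varepsilon\Big),$$
which is the stated bound. ∎

**Lemma 4 (A funded set at constant cost).** *If $E$ is balanced, there is a funded $T\subseteq E$ with $F(E)-F(T)\le966$.*

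### Proof of Lemma 4

While the revenue is zero and the sum is nonzero, delete a block with the sign of the sum. This costs nothing and preserves balance. If the resulting set is not funded, its revenue lies in $(0,2)$.

Apply Lemma 3 until a funded set appears. This happens after finitely many applications, because every balanced set with revenue at least 2 is funded.

The revenues at successive applications at least double, and the last is below 2. The cost bound of Lemma 3 is increasing in $\rho$ on $(0,2]$. Summing backward from the last application bounds the total cost by
$$\sum_{k\ge0}2^{1-k}(186+80k\ln2)=744+320\ln2<966.\qquad∎$$

### Proof of Theorem 1

If $\pi^*$ clears the community, announce $P(z)=\pi^*z$ with $\kappa=0$ and recommend the clearing maximizers. This outcome is admissible and gives $S_i=\phi_i(\pi^*)$. Lemma 1 then yields all the zero-loss claims.

Otherwise, take the maximizers $y_i$ of Lemma 1. Let $E=\{j:y_j\ne0\}$, where block $j$ has size $y_j$. This set is balanced.

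**Step 1: The assignment market.** Put $c(z)=z^+-\pi^*z$. This function is subadditive, and $0\le c(z)\le|z|$. Before fees, the gain of member $i$ from a block of size $y$ is
$$u_i(y)=\max_{z\in\mathcal Z_i}\{V_i(z)-\pi^*z-c(z-y)\}-S_i^{\rm NEM}.\tag{9}$$
We have $u_i(0)=0$ and, for all $y$,
$$u_i(y)\le u_i(y_i)=\phi_i(\pi^*)-S_i^{\rm NEM}.\tag{10}$$

For $X\subseteq E$, let $F(X)$ be the maximum weight of a matching between members and blocks in $X$, with weights $u_i(y_j)$. By (10), $F(E)=\sum_iu_i(y_i)$.

Say that nonnegative vectors $(\sigma,f)$ *support* $X$ if
$$\sigma_i+f_j\ge u_i(y_j)\quad(i\in\mathcal N,\ j\in X),\qquad \sigma(\mathcal N)+f(X)=F(X).$$
We use two classical facts about assignment games:

- $F$ is nondecreasing and submodular [13].
- Every $X$ has a supporting pair with $f_j=F(X)-F(X-j)$ for all $j\in X$ [14], [15].

**Step 2: Choosing blocks and fees.** Take the funded set of Lemma 4. We can reach it from $E$ by single deletions through balanced sets, as follows. While possible, delete an unwanted block $j$ with $y_j\,y(X)\ge0$. When no such block remains, the other deletions move the sum monotonically to its final, balanced value.

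Let $T$ be the first funded set on this path. Then $F(E)-F(T)\le966$.

The set $T$ has a supporting pair with total fee below 2. If $T=E$, take $\sigma_i=u_i(y_i)$ and $f=0$. Otherwise, the preceding set $T'=T\cup\{k\}$ is balanced but not funded, so $R(T')<2$. Take its supporting pair with $f_j=p_j(T')$ and discard $f_k$. Since $F(T)=F(T')-f_k$, the remaining pair supports $T$.

The set $T$ also has a supporting pair with total fee $R(T)\ge|y(T)|$. Supporting pairs form a convex set, so we can fix one with
$$|y(T)|\le f(T)\le2.\tag{11}$$
Announce (2) with these blocks and fees.

**Step 3: Best responses.** Among the maximum-weight matchings for $T$, choose one with the most pairs $(j,j)$. It matches every block of $T$. Otherwise, moving member $j$ to an unmatched block $j$ would add such a pair without lowering the weight, by (10).

Let $\bar y_i$ and $\bar f_i$ be the size and fee of the block assigned to $i$, both zero if $i$ is unmatched. Complementary slackness gives
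$$\sigma_i=u_i(\bar y_i)-\bar f_i=\max\Big\{0,\ \max_{j\in T}\big(u_i(y_j)-f_j\big)\Big\}.$$
By (2) and (9), the largest value of $V_i-P$ is therefore $S_i^{\rm NEM}+\sigma_i$.

Recommend a maximizer $x_i$ of (9) at $y=\bar y_i$. The assigned branch of (2) already yields this largest value at $x_i$. Hence $x_i$ is a best response and that branch is a cheapest one:
$$P(x_i)=\pi^*x_i+\bar f_i+c(x_i-\bar y_i).$$

**Step 4: The axioms.** Let $Z=\sum_ix_i$. Every block is assigned exactly once, so (11) and the subadditivity of $c$ give
$$\sum_iP(x_i)\ge\pi^*Z+c(y(T))+\sum_ic(x_i-\bar y_i)\ge\pi^*Z+c(Z)=Z^+.$$
Setting $\kappa=\sum_iP(x_i)-Z^+\ge0$ gives Axiom 4. Axioms 1–3 follow from (2) and (3).

**Step 5: Welfare and stability.** Let $e_i=\phi_i(\pi^*)-S_i^{\rm NEM}-\sigma_i$, which is nonnegative by (10). Then
$$\sum_ie_i=F(E)-F(T)+f(T)\le968.$$
By Lemma 1, every $\mathcal H$ satisfies
$$\sum_{i\in\mathcal H}\Big(S_i-\frac{\kappa}{N}\Big)=\sum_{i\in\mathcal H}\big(\phi_i(\pi^*)-e_i\big)\ge W^*_{\mathcal H}-968.$$
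This proves statements 1 and 2. For $\mathcal H=\mathcal N$, it reads $W-\kappa\ge W^*_{\mathcal N}-968$. Since $W\le W^*_{\mathcal N}$ by Axiom 4, we obtain $\kappa\le968$, which proves statement 3. ∎

### Proof of Theorem 2

For a spread $w\in[0,1]$, define the continuous function
$$\Psi(w)=\min_{0\le s\le1-w}\ \sum_i\max_z\{V_i(z)-sz-wz^+\}.$$
Lemma 1 gives $\Psi(0)\ge W^*_{\mathcal N}$, and $z^+\le1$ gives $\Psi(w)\ge\Psi(0)-Nw$.

Set $w_0=\delta/(\delta+N)$. Choose $w\in[w_0,1]$ maximizing $\Psi(w)+\delta\ln w$, and let $s$ attain $\Psi(w)$. Announce $P(z)=sz+wz^+$, which satisfies Axioms 1–3. The total surplus before the credit is
$$\Psi(w)\ge\Psi(w_0)+\delta\ln w_0\ge W^*_{\mathcal N}-\delta-\delta\ln(1+N/\delta).$$
It remains to find best responses that leave no deficit.

If $w=1$, then $P(z)=z^+$ and subadditivity suffices. Suppose $w<1$, and use the one-sided derivatives in $s$ as in Lemma 1.

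- If $s=0$, some best responses have a nonpositive sum. The bill is zero and all payments are nonnegative.
- If $s=1-w$, some best responses have a nonnegative sum. They cover the bill because $P(z)\ge z$.

Now let $0<s<1-w$. The smallest best responses have a nonpositive sum, and the largest have a nonnegative sum.

No member's set of best responses has a gap longer than $\delta$. Such a gap would contain a point where $V_i=\widehat V_i$, and that point would be a best response by the concavity of $\widehat V_i-P$.

Moving members one at a time, we thus find best-response profiles $x'\le x$ that differ in at most one coordinate, by at most $\delta$, with $\sum_ix_i'\le0\le\sum_ix_i$. Mix them so that the expected sum is zero, and let $q$ be the expected total of the positive parts.

Using this mixture in the definition of $\Psi(w')$ gives $\Psi(w')\ge\Psi(w)-(w'-w)q$. For $w'>w$, the choice of $w$ gives $\Psi(w')\le\Psi(w)-\delta\ln(w'/w)$. Letting $w'\downarrow w$ yields $wq\ge\delta$.

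The mixture has expected revenue $wq$, and $P$ is nondecreasing. Therefore
$$\sum_iP(x_i)\ge wq\ge\delta\ge\Big(\sum_ix_i\Big)^+.$$
Returning the excess as the credit completes the proof. ∎

### Proof of Theorem 3

A *buyer* of size $y$ and value $v$ has $\mathcal Z_i=\{0,y\}$, with utilities $0$ and $v$. A *seller* has $\mathcal Z_i=\{0,-1\}$, with utilities $0$ and $-1/2$. A member *trades* if its net consumption is nonzero. Write $Z$ for the aggregate net consumption, so that the bill is $Z/2+|Z|/2$.

**Statement 1.** Take one seller and two buyers of size $1/2$, with values $1/2$ and $1/5$. All other members have $\mathcal Z_i=\{0\}$ and utility zero. Every standalone surplus is zero.

Welfare is $1/5$ if all three trade, and at most zero otherwise. If all three trade, Axioms 1 and 3 limit each buyer's payment to $1/5$. The seller must receive at least $1/2$, and nobody else can be charged. Total payments are then negative while the bill is zero, contradicting Axiom 4.

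**Statement 2.** Take $n$ sellers, one member with $\mathcal Z_i=\{1/2\}$ and utility zero, and $n$ buyers of size 1 with values $1/2+1/(8i)$ for $i=1,\dots,n$.

Suppose $k\ge1$ buyers trade under a convex tariff. Then $P(1)\le1/2+1/(8k)$ and $P(1/2)\le P(1)/2$. If any seller trades, $P(-1)\le-1/2$. Since $|Z|\ge1/2$,
$$\sum_iP(x_i)\le\frac Z2+\frac{k+1/2}{8k}\le\frac Z2+\frac3{16}<Z^+.$$
This contradicts Axiom 4, so no buyer trades and $W\le-1/2$. If everyone trades, welfare is $-1/2+\sum_{i\le n}1/(8i)$. The loss is therefore at least $\ln(n+1)/8$.

Finally, a linear price at which no buyer trades is at least $5/8$. At that price all sellers trade, so the revenue is negative and the bill is zero. No linear tariff is admissible.

**Statement 3.** Take $n$ sellers and $n$ buyers of size $1/2$ with values $1/4+v_i$, where
$$v_i=\min\Big\{\frac18,\ \frac{n-i+1/2}{4i}\Big\}.$$
The $v_i$ are positive and nonincreasing. If $k$ buyers and $\ell$ sellers trade, then
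$$W\le\sum_{i\le k}v_i-\frac{|k-2\ell|}{4},\qquad\text{whereas}\qquad W^*_{\mathcal N}\ge\sum_{i\le n}v_i-\frac14.\tag{12}$$

Suppose that $\kappa=0$, $k\ge2n/3$, and $\ell<n$. If $\ell>0$, the sellers must be indifferent, so $P(-1)=-1/2$. Whether or not $\ell=0$, Axiom 4 becomes
$$4ka=|k-2\ell|,\qquad\text{where } a=P(1/2)-1/4.$$
The buyers' best responses imply $a\le v_k$, so $4ka\le n-k+1/2$.

If $k<n$, they also imply $a\ge v_{k+1}$. Because $n-k\le k/2$, this gives
$$4ka\ge\frac{k}{k+1}\Big(n-k-\frac12\Big)>n-k-1.$$
For $k=n$, the inequality $4ka>n-k-1$ is immediate.

The integer $|k-2\ell|$ must therefore equal $n-k$. This is impossible by parity, since $n$ is odd. Hence $\ell=n$ or $k<2n/3$.

If $\ell=n$, (12) gives a loss of at least $(n-1)/4$. If $k<2n/3$, the first sum in (12) omits the last $t=\lceil n/3\rceil$ terms. Each of these satisfies $v_i\ge(n-i+1/2)/(4n)$, so together they are at least $t^2/(8n)\ge n/72$. In both cases the loss is at least $n/72-1/4$. ∎
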